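# THE SAMPLE COST OF EFFICIENT AUUC MAXIMIZATION WITH GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalization bounds for the Area Under the Uplift Curve ($AUUC$) suggest that a near-optimal linear ranking in dimension $d$ can be learned from a trial of size proportional to $d$. We study what remains of this when computation is limited. We consider balanced trials with standard Gaussian covariates, arbitrary response functions and fixed base rates, as $d\to\infty$. With $d^\kappa$ individuals, for fixed $\kappa>3/2$, a polynomial-time algorithm has regret $O(3^{-\kappa}/\sqrt\kappa)$. We prove matching lower bounds for statistical query algorithms and low-degree tests. This determines the sample exponent for regret $\varepsilon$ up to an additive constant, uniformly in the base rates. Learning from the class variable transformation alone, which includes querying only the $AUUC$, is harder. If both arms have base rate $\bar y\le1/2$ and $\varepsilon$ is below an absolute constant, the exponent in the same sense is $\Theta(\sqrt{\log(1/\varepsilon)\log(1/(\varepsilon\bar y))})$. It is unbounded as outcomes become rare.

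## 1 INTRODUCTION

An advertiser or a physician with a limited budget ranks individuals by predicted benefit and treats the top of the list. Such rankings are learned from a randomized trial and judged by their $AUUC$. The paper *Optimization of Treatment Assignment with Generalization Guarantees* (Anonymous) argues for optimizing this metric directly, in place of predicting outcomes. It gives a generalization bound for linear scorers whose complexity term is of order $\sqrt{d/n}$ for unit weights and covariates of norm about $\sqrt d$. It then derives an efficient method, $AUUC$-max, from differentiable surrogates.

A generalization bound does not say that the model found is close to the best one. We therefore ask how close an efficient method can come, and whether the $AUUC$ itself carries enough information to get there. The second question is specific to uplift, because the $AUUC$ depends on the two arms only through their difference.

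We answer both for balanced trials with standard Gaussian covariates, with accuracy and base rates fixed and $d\to\infty$. Our lower bounds hold in the statistical query (SQ) and low-degree models. We do not claim them for all polynomial-time algorithms. Write $\varepsilon_m=3^{-m}/\sqrt m$ for integers $m\ge1$. We prove the following.

1. For all base rates, there are explicit trials in which a linear scorer has $AUUC>\varepsilon_m/10$, while SQ algorithms with the accuracy of $d^{m+1/2-\delta}$ records obtain $o(1)$, unless they make more than $\exp(d^{\Omega(1)})$ queries (Section 3).
2. For all base rates, a polynomial-time algorithm has regret $O(\varepsilon_m)$ from $O(d^{m+1/2})$ records. The constant in the regret is absolute, and the one in the sample size depends on $m$ and the base rates (Section 4).
3. For equal base rates at most $1/2$ and small regret, we determine up to a constant factor the exponent for methods that see only the transformed label. When outcomes are rare enough, SQ methods of this kind miss a linear scorer of $AUUC$ $0.99$ at any prescribed polynomial sample size (Section 5).

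## 2 RELATED WORKS

### 2.1 EVALUATION METRICS

Let $X\sim\mathcal N(0,I_d)$, let the treatment $T$ be an independent fair bit, and let $Y\in\{0,1\}$. In arm $g\in\{T,C\}$ the response function $p_g(x)$ is arbitrary. The base rate $\bar y_g=\mathbb Ep_g(X)\in(0,1)$ is fixed and known. Put
$$\tau=p_T-p_C,\qquad\lambda_g=\bar y_g(1-\bar y_g),\qquad\lambda=\lambda_T+\lambda_C.$$
Building on Kuusisto et al. (2014), Anonymous expresses the normalized metric through two bipartite ranking risks. We use its population form
$$AUUC(f)=1-\frac{2\lambda_T}{\lambda}R^T(f)-\frac{2\lambda_C}{\lambda}R^C(f).\tag{1}$$
Here $R^g(f)$ is the probability that $f$ misorders a positive and a negative of arm $g$. Labels are reversed in the control arm, and ties count one half.

### 2.2 UPLIFT PREDICTION METHODS

The **Two Models** approach (Hansotia & Rukstales (2002)) fits each arm separately, so it uses the *full record* $(X,T,Y)$. The **Class Variable Transformation** (Jaskowski & Jaroszewicz (2012)) keeps only the *transformed record* $(X,Z)$, where
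$$Z=YT+(1-Y)(1-T),\qquad\mathbb E[2Z-1\mid X]=\tau(X).$$
The convex objectives of **$AUUC$-max** use full records. Its population objective with the sigmoid surrogate depends only on the law of transformed records (Section 3.2).

### 2.3 METRIC MAXIMIZATION AND COMPUTATIONAL BOUNDS

Exact linear $AUC$ maximization on worst-case data is NP-hard (Zhou & Skiena (2023)). For Gaussian data, the closest lower bounds use the hidden-direction method of Diakonikolas et al. (2017). Diakonikolas et al. (2021a) apply it to bounded functions orthogonal to low-degree polynomials, and obtain SQ complexity $d^{\Omega(1/\varepsilon^2)}$ for agnostic halfspaces and $d^{\Omega(\log(1/\varepsilon))}$ for sigmoids. Diakonikolas & Kane (2026) treat Gaussian-smoothed halfspaces, which is the form that ranks take below. These works already lead one to expect a bound $d^{\Omega(\log(1/\varepsilon))}$ for our problem. Our contribution is the exponent up to an *additive* constant, its independence of the base rates, and the separation between the two record types.

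Damian et al. (2024) obtain sharp exponents when a single-index model is correctly specified, which we do not assume. Our algorithm follows the iterative subspace method of Diakonikolas et al. (2025a; 2025b), which uses $d^{O(k)}$ samples for moments of order $k$. Its final search in a small subspace is as in Diakonikolas et al. (2021b).

Gaussian smoothing of moment-matched laws has also been studied. The quadrature bound of Wu & Verdú (2010) gives total variation error $O(2^{-m})$ at our smoothing level. The base 3 occurs in their converse for $m$-point laws, whose proof Ma et al. (2024) found to be flawed. Tuan & Hiep (2026) give sharp exponential rates for recovering mixtures from moments. We need the exact order $\varepsilon_m$ and a pointwise polynomial envelope, and we prove both directly.

## 3 ANALYSIS AND LOWER BOUNDS

We first write the $AUUC$ as a correlation (Section 3.1) and define the computational models (Section 3.2). We then hide a direction in the trial (Section 3.3) and construct the uplift profile along it (Section 3.4).

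Throughout, $c,C$ are positive absolute constants. The variable $N$ is standard normal, with density $\varphi$ and distribution function $\Phi$, and $\rho=2\Phi-1$. The monic Hermite polynomials for $\varphi$ are $He_j$, and $h_j=He_j/\sqrt{j!}$. Classical facts about them are in Szegő (1975). We will use the identity
$$\mathbb E\rho(a+N/\sqrt2)=\rho(a\sqrt{2/3}).\tag{2}$$

### 3.1 CONNECTION BETWEEN AUUC AND CORRELATION

The following identity is essentially that of Yamane et al. (2018). Primes denote independent copies, and a unit vector $w$ stands for the scorer $x\mapsto w\cdot x$.

**Proposition 1** *For every scorer $f$ and unit vector $w$,*
$$\lambda\,AUUC(f)=\mathbb E[(2Z-1)\operatorname{sgn}(f(X)-f(X'))],\qquad\lambda\,AUUC(w)=\mathbb E[\tau(X)\rho(w\cdot X)].$$

*Proof.* Let $S=\operatorname{sgn}(f(X)-f(X'))$. By antisymmetry,
$$\lambda_T(1-2R^T)=\mathbb E[p_T(X)(1-p_T(X'))S]=\mathbb E[p_T(X)S].$$
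Likewise $\lambda_C(1-2R^C)=-\mathbb E[p_C(X)S]$. Add the two identities. For $f=w$ we have $\mathbb E[S\mid X]=\rho(w\cdot X)$. ∎

### 3.2 LEARNING OBJECTIVE

The *regret* of $f$ is $\max_{\|w\|=1}AUUC(w)-AUUC(f)$. With unlimited computation, one can maximize the empirical mean of $(2Z-1)\rho(w\cdot X)$. By the Rademacher contraction inequality, this has expected regret $O(\lambda^{-1}\sqrt{d/n})$. The obstacles below are therefore computational.

An *SQ algorithm* (Kearns (1998)) adaptively submits functions and receives their expectations up to an adversarial error called the tolerance. Tolerance $n^{-1/2}$ represents $n$ records. To cover ranking losses, we allow any query $q(O,O')\in[-1,1]$ on a *pair* of independent records.

By Proposition 1, evaluating an $AUUC$ is such a query on transformed records. The same holds for any surrogate $s$ with values in $[0,1]$ and $s(t)+s(-t)=1$, such as the sigmoid: replace $\operatorname{sgn}$ by $1-2s$ in the proof.

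A statistic of $n$ records has *degree at most $D$* if it is a sum of square-integrable functions of at most $D$ records each (Brennan et al. (2021)). This includes all polynomials of degree $D$.

**Definition 1** *Fix the base rates and a record type. The problem is $(\kappa,\varepsilon)$-hard if, for each $d$, there are trials $P_0$ and $(P_v)_{\|v\|=1}$ with those base rates such that:*

*(i) every scorer has $AUUC=0$ under $P_0$, and $AUUC(v)\ge\varepsilon$ under $P_v$.*

*Moreover, for each $\delta\in(0,\kappa)$ there must be $\delta'>0$ such that, with $n=\lfloor d^{\kappa-\delta}\rfloor$, $v$ uniform and $d\to\infty$:*

*(ii) for some valid oracle of tolerance $n^{-1/2}$ for $P_v$, every SQ algorithm making at most $\exp(d^{\delta'})$ queries outputs a scorer, linear or not, of $AUUC$ $o(1)$ with probability $1-o(1)$;*

*(iii) every statistic $F$ of $n$ records with degree at most $d^{\delta'}$ satisfies*
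$$|\mathbb E_v\mathbb E_{P_v}F-\mathbb E_{P_0}F|\le o(1)\sqrt{\operatorname{Var}_{P_0}F}.$$

Property (iii) concerns an easier task than learning, since any learner with regret $\varepsilon/2$ distinguishes $P_v$ from $P_0$ using a hold-out set of constant size. Hardness for full records implies hardness for transformed records.

### 3.3 HIDDEN-DIRECTION BOUNDS

The next argument is standard (Feldman et al. (2017); Diakonikolas et al. (2017); Brennan et al. (2021)). We include it to cover pair queries.

**Proposition 2** *Let $k\ge1$, and let $\zeta:\mathbb R\to[-1,1]$ be orthogonal under $\varphi$ to all polynomials of degree less than $k$. Suppose that (i) holds and that the law of a record under $P_v$ has density $1+\xi\,\zeta(v\cdot X)$ with respect to its law under $P_0$. Suppose also that $\xi$ does not depend on $v$, satisfies $|\xi|\le1$, and is independent of $X$ under $P_0$. Then the problem is $(k/2,\varepsilon)$-hard.*

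*Proof.* Let $G_v=\xi\zeta(v\cdot X)$, and take inner products under $P_0$. Since $\mathbb E[h_i(u\cdot X)h_j(v\cdot X)]=\mathbb 1_{i=j}(u\cdot v)^j$, we have $|\langle G_u,G_v\rangle|\le|u\cdot v|^k$. Independent uniform unit vectors satisfy $\mathbb E|u\cdot v|^s\le(s/d)^{s/2}$ for integers $s\ge1$. Put
$$\delta'=\delta/k,\qquad t=\lceil d^{\delta'}\rceil,\qquad\Delta=n(kt/d)^{k/2}=O(d^{-\delta/2}).$$

For (ii), let $\bar G_v=(1+G_v(O))(1+G_v(O'))-1$. Then $|\langle\bar G_u,\bar G_v\rangle|\le3|u\cdot v|^k$. Given a query $q$, let $\mathcal B=\{v:|\langle q,\bar G_v\rangle|>n^{-1/2}\}$, and suppose it has probability $p>0$. Average $\operatorname{sgn}\langle q,\bar G_v\rangle\,\bar G_v$ over $\mathcal B$. The Cauchy–Schwarz and Jensen inequalities give
$$n^{-1}\le3\,\mathbb E\big[|u\cdot v|^k\mid u,v\in\mathcal B\big]\le3p^{-2/t}(kt/d)^{k/2}.$$
Thus $p\le(3\Delta)^{t/2}\le e^{-2t}$ for large $d$.

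Fix the algorithm's random bits and run it on the exact answers for $P_0$. Append the query that evaluates $\lambda\,AUUC$ of its output. Except with probability $(e^t+1)e^{-2t}$ over $v$, all these answers are valid for $P_v$. An oracle that returns the $P_0$ answer whenever it is valid then produces the same output, whose $AUUC$ is at most $n^{-1/2}/\lambda$.

For (iii), the likelihood ratio of the mixture is $\sum_{I\subseteq[n]}\mathbb E_v\prod_{i\in I}G_v(O_i)$. Its terms are mutually orthogonal, and $F$ is orthogonal to those with $|I|>t$. The terms with $1\le|I|\le t$ have total squared norm at most
$$\sum_{j=1}^tn^j(kj/d)^{kj/2}\le\sum_{j\ge1}\Delta^j=o(1).$$
Cauchy–Schwarz completes the proof. ∎

### 3.4 CONSTRUCTION OF THE HARD TRIAL

**Proposition 3** *For each $m\ge1$ there is $\zeta_m:\mathbb R\to[-1,1]$, orthogonal under $\varphi$ to all polynomials of degree at most $2m$, with*
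$$\mathbb E[\zeta_m(N)\rho(N)]=a_m:=\frac{8m+7}{6m+3}\cdot\frac{3^{-m}}{\sqrt{6\pi(4m+5)}}>\frac{\varepsilon_m}{10}.$$

*Proof.* Let $H_j(t)=e^{t^2}(-d/dt)^je^{-t^2}$ and $\nu=4m+5$. Define
$$y(t)=\frac{H_{2m+2}(t)e^{-t^2/2}}{H_{2m+2}(0)},\qquad\zeta_m=-\frac{y'}{\sqrt\nu}.$$
The function $y$ is even, $y(0)=1$, and $y''=(t^2-\nu)y$.

*Boundedness.* The quantity $y'^2+(\nu-t^2)y^2$ equals $\nu$ at $0$ and has derivative $-2ty^2$. So $y'^2\le\nu$ on $[0,\sqrt\nu]$. On $[\sqrt\nu,\infty)$, the function $y^2$ is convex and tends to zero, so $yy'\le0$. There $(y'^2)'=2(t^2-\nu)yy'\le0$. Hence $|\zeta_m|\le1$ everywhere.

*Orthogonality.* The Hermite recurrences give
$$y'(t)=e^{-t^2/2}\,\frac{(2m+2)H_{2m+1}(t)-\frac12H_{2m+3}(t)}{(-2)^{m+1}(2m+1)!!}.\tag{3}$$
So $\zeta_m\varphi$ is a combination of derivatives of $e^{-t^2}$ of order at least $2m+1$. Integration by parts gives the orthogonality.

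*Correlation.* Integrating by parts and differentiating (2) at $a=0$,
$$\mathbb E[H_{2i+1}(N)e^{-N^2/2}\rho(N)]=\frac{\mathbb E\rho^{(2i+1)}(N/\sqrt2)}{\sqrt2}=\frac{(-1)^i(2i-1)!!}{\sqrt\pi}\Big(\frac23\Big)^{i+1/2}.$$
Substituting $i=m$ and $i=m+1$ in (3) gives $a_m$. Finally $a_m\ge\frac43\,3^{-m}/\sqrt{54\pi m}>\varepsilon_m/10$. ∎

**Theorem 1** *For every $m\ge1$ and all base rates, the problem with full records is $(m+\frac12,a_m)$-hard.*

*Proof.* Under $P_0$ let $p_g\equiv\bar y_g$. Under $P_v$ let
$$p_T(x)=\bar y_T+\lambda_T\zeta_m(v\cdot x),\qquad p_C(x)=\bar y_C-\lambda_C\zeta_m(v\cdot x).$$
These functions take values in $[0,1]$ and have the required means. Proposition 1 gives (i), with $AUUC(v)=a_m$. The likelihood ratio is $1+\xi\zeta_m(v\cdot X)$, where $\xi=Y-\bar y_T$ for treated individuals and $\xi=\bar y_C-Y$ for controls. Apply Proposition 2 with $k=2m+1$. ∎

The first values are $a_1\approx0.043$, $a_2\approx0.011$ and $a_3\approx0.003$. For scale, Anonymous reports $AUUC$s near $0.066$ and $0.026$. Theorem 1 is asymptotic and makes no statement about those datasets.

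## 4 PROPOSED APPROACH

Theorem 1 is tight up to an absolute factor in the regret. We count real arithmetic and evaluations of $\Phi$ at unit cost, and we allow exact eigendecomposition.

**Theorem 2** *For every $m\ge1$ and all base rates, there are $K=K(m,\bar y_T,\bar y_C)$ and an algorithm, running in time polynomial in $d$, with the following property. From $Kd^{m+1/2}$ full records it returns, with probability at least $0.9$, a linear scorer of regret at most $C\varepsilon_m$.*

Replacing $\rho$ by an $L^1$ polynomial approximation in Proposition 1 would lose a factor $1/\lambda$, which is large for rare outcomes. We avoid this by bounding $\rho$ above and below by polynomials. These bounds can be integrated against each arm's response because the responses, unlike their difference, are nonnegative.

### 4.1 POLYNOMIAL BOUNDS FOR RANKS

**Proposition 4** *For $m\ge1$, $a\in\mathbb R$ and $b\in[0,1]$, there is a polynomial $P_{a,b}$ of degree less than $2m$ such that*
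$$|\rho(a+bt)-P_{a,b}(t)|\le C_0\,\varepsilon_m\,h_m(t)^2\qquad\text{for all }t\in\mathbb R,$$
*where $C_0$ is absolute. Its coefficients are bounded and Lipschitz in $a$, with constants depending only on $m$.*

*Proof.* Let $F(z)=\rho(a+bz)$. As in Markov's analysis of Gauss quadrature, let $P_{a,b}$ interpolate $F$ and $F'$ at the zeros of $He_m$. Its coefficients are fixed linear combinations of these values, which proves the last assertion.

Put $y=2\sqrt{m/3}$. The function $F$ is entire and bounded on $|\operatorname{Im}z|\le y$. Hermite's remainder formula on the boundary of this strip reads
$$F(t)-P_{a,b}(t)=\frac{He_m(t)^2}{2\pi i}\oint\frac{F(z)\,dz}{(z-t)He_m(z)^2}.$$
Therefore
$$|F(t)-P_{a,b}(t)|\le h_m(t)^2\,\frac{m!}{\pi y}\int_{\mathbb R}\frac{|F(x+iy)|}{|He_m(x+iy)|^2}\,dx.\tag{4}$$

*The denominator.* Let $\mu=\min_x|He_m(x+iy)|$. All zeros of $He_m$ lie in $[-2\sqrt m,2\sqrt m]$, so the minimum is attained at some $z=x+iy$ with $|x|\le2\sqrt m$. The quotient $(He_m(z)-He_m(s))/(z-s)$ has degree $m-1$ in $s$. By orthogonality,
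$$He_m(z)\,\mathbb E\frac{He_m(N)}{z-N}=m!\,\mathbb E\frac{h_m(N)^2}{z-N}.\tag{5}$$
The density $h_m^2\varphi$ has mean $0$ and second moment $2m+1$. Taking imaginary parts and applying Jensen's inequality, the right side of (5) has modulus at least
$$\frac{m!\,y}{x^2+2m+1+y^2}\ge\frac{m!}{9\sqrt m}.$$
For the left side, use $(z-s)^{-1}=-i\int_0^\infty e^{i\omega(z-s)}d\omega$ and $\mathbb E[He_m(N)e^{-i\omega N}]=(-i\omega)^me^{-\omega^2/2}$. They give
$$\Big|\mathbb E\frac{He_m(N)}{z-N}\Big|\le\int_0^\infty\omega^me^{-\omega y-\omega^2/2}d\omega\le\sqrt{2\pi}\,(m/3)^{m/2}e^{-5m/6}.$$
The last step holds because the logarithm of the integrand is maximal at $\sqrt{m/3}$ and has second derivative at most $-1$. Since $y^2/2=2m/3$, identity (5) and Stirling's bound yield
$$\frac{m!\,e^{y^2/2}}{\mu^2}\le Cm\,\frac{(m/3)^me^{-m}}{m!}\le C\sqrt m\,3^{-m}.\tag{6}$$

*The integral.* For $|x|\ge4\sqrt m$, compare each linear factor of $He_m(x+iy)$ with its value at the nearer of $\pm2\sqrt m+iy$. The ratio of moduli is at least $\max(1,|x|/(10\sqrt m))$. Hence $|He_m(x+iy)|\ge\mu|x|/(10\sqrt m)$ there, and $\int|He_m(x+iy)|^{-2}dx\le C\sqrt m/\mu^2$.

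Integrating $F'$ vertically gives
$$|F(x+iy)|\le1+2b\varphi(a+bx)\int_0^ye^{s^2/2}ds\le1+4b\varphi(a+bx)\,e^{y^2/2}/y.$$
We have $\int b\varphi(a+bx)\,dx\le1$ and $\sqrt m\le y\le e^{y^2/2}/y$. So the integral in (4) is at most $Ce^{y^2/2}/(y\mu^2)$. By (6), the factor multiplying $h_m(t)^2$ in (4) is at most $C\sqrt m\,3^{-m}/y^2\le C_0\varepsilon_m$. ∎

### 4.2 REDUCTION TO A SMALL SUBSPACE

Let $U=(U_1,U_2)$ be a function of the record with $\|U\|\le1$. Write $X_V$ for the projection of $X$ on a subspace $V$. Call $V$ *$(k,\eta)$-regular* if
$$|\mathbb E[U_i\,\chi(X_V)\,h_j(u\cdot X)]|\le\eta\,\|\chi\|_*,\qquad\|\chi\|_*^2:=\mathbb E[\chi(X_V)^2+\|\nabla\chi(X_V)\|^2],$$
for $i=1,2$, all $1\le j\le k$, all unit $u\perp V$ and all $\chi$ with finite norm.

**Proposition 5** *For $k\ge1$ and $\eta\in(0,1)$, there are $K=K(k,\eta)$ and a polynomial-time algorithm using $Kd^{(k+1)/2}$ copies of $(X,U)$. It outputs a subspace of dimension at most $K$ that, with probability at least $0.95$, contains a $(k,\eta)$-regular subspace.*

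*Proof.* Put $\theta=\eta/(2k+2)$ and $D=\lceil\theta^{-2}\rceil$. Starting from $V=\{0\}$, perform $D$ rounds with fresh data.

*One round.* Let $\psi$ range over an orthonormal basis of the polynomials of degree at most $D$ on $V$. Let $\mathbf h_j(x)$ be the symmetric Hermite tensor over $V^\perp$. It satisfies $\langle\mathbf h_j(x),u^{\otimes j}\rangle=h_j(u\cdot x)$ for unit $u\perp V$, and $\mathbb E\langle\mathbf h_j(X),S\rangle^2\le\|S\|_F^2$ for all tensors $S$. For $1\le j\le k$, view
$$A_{ij\psi}=\mathbb E[U_i\,\psi(X_V)\,\mathbf h_j(X)]$$
as a $d\times d^{j-1}$ matrix. Place these blocks side by side to form $A$. Bessel's inequality gives $\|A\|_F\le1$.

Compute empirical versions $\hat A,\hat A'$ from two independent batches of size $n$, and let $\hat M$ be the symmetric part of $\hat A\hat A'^\top$. Let $W\subseteq V^\perp$ be spanned by the eigenvectors of $\hat M$ with eigenvalue above $2\theta^2$. Stop if $\dim W>D$. Otherwise replace $V$ by $V\oplus W$.

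*Estimation.* Let $E,E'$ be the errors of the two batches in one block. Since $\psi(X_V)$ and $\mathbf h_j(X)$ are independent and $|U_i|\le1$, we have $\mathbb E\langle E,S\rangle^2\le\|S\|_F^2/n$ for every fixed $S$. Summing over entries,
$$\mathbb E\|ES^\top\|_F^2\le d\|S\|_F^2/n,\qquad\mathbb E\|E'\|_F^2\le d^j/n.$$
The block contributes $EA_{ij\psi}^\top+A_{ij\psi}E'^\top+EE'^\top$ to $\hat A\hat A'^\top-AA^\top$. These three terms are uncorrelated, so the contribution has mean squared Frobenius norm at most $2d/n+d^{k+1}/n^2$.

Because $\dim V\le D^2$, the number of blocks is bounded in terms of $k$ and $\eta$. Take $n$ to be a large multiple of $d^{(k+1)/2}$. By Markov's inequality, with probability at least $0.95$, every round has $\|\hat M-AA^\top\|\le\theta^2$. On this event $AA^\top\succeq\theta^2I$ on $W$. So $\dim W\le\theta^{-2}$ and no early stop occurs. Also $\|A^\top u\|\le2\theta\|u\|$ for $u\perp W$.

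*Regularity.* The quantity $\mathbb E\|\mathbb E[U\mid X_V]\|^2$ is nondecreasing over rounds and lies in $[0,1]$. In some round it therefore grows by at most $\theta^2$. Let $V$ be the subspace at the start of that round.

Fix $i,j$ and a unit $u\perp V$. Write $u=u_1+u_2$ with $u_1\in W$ and $u_2\perp W$. If $u_1\ne0$, the functions $\psi(X_V)h_j(u_1\cdot X/\|u_1\|)$ are orthonormal, depend only on $X_{V\oplus W}$, and are orthogonal to all functions of $X_V$. Bessel's inequality gives
$$\sum_\psi\langle A_{ij\psi},u_1^{\otimes j}\rangle^2\le\theta^2.$$
The difference $u^{\otimes j}-u_1^{\otimes j}$ is a sum of $j$ product tensors. Each has one factor $u_2$, and its other factors have norm at most one. By symmetry of $A_{ij\psi}$,
$$\Big(\sum_\psi\langle A_{ij\psi},u^{\otimes j}\rangle^2\Big)^{1/2}\le\theta+j\|A^\top u_2\|\le(2k+1)\theta.$$
This controls the part of $\chi$ of degree at most $D$. The remainder has $L^2$ norm at most $\|\chi\|_*/\sqrt D\le\theta\|\chi\|_*$, since $\mathbb E\|\nabla\chi\|^2$ weights each squared Hermite coefficient by its degree. So $V$ is $(k,\eta)$-regular, and it lies in the final subspace. ∎

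### 4.3 MODEL SELECTION IN THE SUBSPACE

Let $\hat V$ be the output of Proposition 5, and choose a unit $u'\perp\hat V$. Take an $\eta$-net of the unit sphere of $\hat V\oplus\mathbb Ru'$. (If $\hat V=\mathbb R^d$, take a net of the whole sphere, and only the selection error below remains.) The size of the net is bounded independently of $d$. On a constant number of fresh records, select the net point with the largest empirical mean of $(2Z-1)\rho(w\cdot X)$. The function $\lambda\,AUUC(w)$ is $1$-Lipschitz. So, with probability at least $0.95$, the selected scorer is within $3\eta/\lambda$ of the best on that sphere.

Let $V\subseteq\hat V$ be regular. Write an optimal unit scorer as $w=v+bu$, with $v\in V$, unit $u\perp V$ and $b\in[0,1]$. The unit vector $w'=v+bu'$ lies on the searched sphere. With probability at least $0.9$, therefore,
$$\text{regret}\le AUUC(w)-AUUC(w')+3\eta/\lambda.\tag{7}$$
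For any $Q(a,t)=\sum_{j=0}^k\chi_j(a)h_j(t)$, regularity gives
$$\big|\mathbb E[U_iQ(v\cdot X,u\cdot X)]-\mathbb E[U_i\chi_0(v\cdot X)]\big|\le\eta\sum_{j=1}^k\|x\mapsto\chi_j(v\cdot x)\|_*,\tag{8}$$
and the same holds with $u'$ in place of $u$.

*Proof of Theorem 2.* Take $k=2m$ and index $U$ by the arms. Outside arm $g$, set $U_g=0$. In arm $g$, set $U_g=Y$ if $\bar y_g\le1/2$ and $U_g=1-Y$ otherwise. Then $U_g\ge0$ and $\mathbb EU_g\le\lambda_g$. Since $\mathbb E\rho(N)=0$, for every unit $w$ and with fixed signs,
$$\lambda\,AUUC(w)=\sum_g\pm2\,\mathbb E[U_g\rho(w\cdot X)].$$

The polynomials $Q^\pm(a,t)=P_{a,b}(t)\pm C_0\varepsilon_mh_m(t)^2$ bound $\rho(a+bt)$ above and below. Their coefficients $\chi_0^\pm$ differ by exactly $2C_0\varepsilon_m$. By Proposition 4, the right side of (8) is $O_m(\eta)$ for both. Because $U_g\ge0$, both $\mathbb E[U_g\rho(w\cdot X)]$ and $\mathbb E[U_g\rho(w'\cdot X)]$ lie between
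$$\mathbb E[U_g\chi_0^-(v\cdot X)]-O_m(\eta)\quad\text{and}\quad\mathbb E[U_g\chi_0^+(v\cdot X)]+O_m(\eta).$$
They therefore differ by at most $2C_0\varepsilon_m\lambda_g+O_m(\eta)$. By (7), the regret is at most $4C_0\varepsilon_m+O_m(\eta)/\lambda$. Choose $\eta$ so that the second term is at most $\varepsilon_m$. ∎

For $n=d^\kappa$ with $\kappa>3/2$, apply Theorem 2 with the largest $m<\kappa-\frac12$ and Theorem 1 with the smallest $m>\kappa-\frac12$. Both give regret of order $3^{-\kappa}/\sqrt\kappa$. Each further factor of $d$ in the trial size thus divides the regret by about three.

## 5 COMPARISON OF THE METHODS

The algorithm of Theorem 2 studies the outcomes of each arm separately, although the objective depends only on $\tau$. We now measure the cost of giving this up.

**Theorem 3** *Consider transformed records with $\bar y_T=\bar y_C=\bar y\le1/2$. Put $\ell=\log(1/\varepsilon)$ and $L=\log(1/(\varepsilon\bar y))$. There is an absolute $\varepsilon_0>0$ such that:*

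*(a) for $\varepsilon\le\varepsilon_0$, the problem is $(c\sqrt{\ell L},\varepsilon)$-hard;*

*(b) for $\varepsilon\le\varepsilon_0$, an algorithm running in time polynomial in $d$ uses $K(\varepsilon,\bar y)\,d^{C\sqrt{\ell L}}$ records and returns a linear scorer of regret at most $\varepsilon$ with probability at least $0.9$;*

*(c) for every $\kappa>0$ and every $\varepsilon\in(0,1)$, the problem is $(\kappa,\varepsilon)$-hard for all sufficiently small $\bar y$.*

### 5.1 RANKS ON A BOUNDED INTERVAL

We use the Bessel expansion of the error function, as in Low & Chuang (2017). Aggarwal & Alman (2022) prove related two-sided degree bounds for the exponential. Let $B\ge1$, $z=B^2/4$ and $\gamma_l=e^{-z}I_l(z)$, where $I_l$ is the modified Bessel function. Then $\sum_{l\in\mathbb Z}\gamma_le^{il\omega}=e^{z(\cos\omega-1)}$. The derivative of $\rho(B\sin\omega)$ is $\sqrt{2/\pi}\,B\cos\omega\,e^{z(\cos2\omega-1)}$. Integrating it gives
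$$\rho(B\sin\omega)=\sum_{j\text{ odd}}b_j\sin j\omega,\qquad b_{2l+1}=\sqrt{\frac2\pi}\,\frac{B(\gamma_l+\gamma_{l+1})}{2l+1}>0\quad(l\ge0).\tag{9}$$
We need the two estimates
$$\gamma_l\ge\frac cBe^{-8l^2/B^2}\quad(l\ge0),\qquad\sum_{l'\ge l}\gamma_{l'}\le e^{-l^2/B^2}\quad(0\le l\le B^2).\tag{10}$$
For the first, $\gamma_0\ge(2\pi)^{-1}\int_{-\pi}^\pi e^{-z\omega^2/2}d\omega\ge c/B$. The standard relations $I_{l-1}-I_{l+1}=(2l/z)I_l$ and $I_{l+1}\le I_l$ give $\gamma_{l-1}\le e^{2l/z}\gamma_l$ for $l\ge1$, which we iterate. The second is the Chernoff bound with $s=l/(2z)\le2$, using $\sum_{l'}\gamma_{l'}e^{sl'}=e^{z(\cosh s-1)}\le e^{zs^2}$.

### 5.2 LOWER BOUNDS FOR RARE OUTCOMES

Suppose $\bar y\le1/32$, and set $B^2=\frac13\log(1/\bar y)\ge1$. Let $\sigma$ be a signed measure on $[-B,B]$ with $|\sigma|([-B,B])\le1$ and $\int\rho\,d\sigma>0$. Assume that it annihilates all polynomials of degree at most $k$. We claim that
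$$\text{the problem with transformed records is }\Big(\frac{k+1}2,\int\rho\,d\sigma\Big)\text{-hard}.\tag{11}$$

Define $\zeta$ by
$$\zeta(t)\varphi(t)=\frac{2\bar y}{\sqrt\pi}\int e^{-(t-s\sqrt{3/2})^2}\sigma(ds).$$
Gaussian convolution preserves polynomial degree, so $\zeta$ is orthogonal to all polynomials of degree at most $k$. Also $\mathbb E|\zeta(N)|\le2\bar y$, so the positive and negative parts satisfy $\mathbb E\zeta_+=\mathbb E\zeta_-\le\bar y$. Since $t^2/2-(t-a)^2\le a^2$,
$$|\zeta|\le2\sqrt2\,\bar y\,e^{3B^2/2}=\sqrt{8\bar y}\le1/2.$$
Let $P_0$ have $p_T=p_C\equiv\bar y$, and let $P_v$ have
$$p_T(x)=\zeta_+(v\cdot x)+\bar y-\mathbb E\zeta_+,\qquad p_C(x)=\zeta_-(v\cdot x)+\bar y-\mathbb E\zeta_-.$$
This is a valid trial with base rates $\bar y$ and $\tau(x)=\zeta(v\cdot x)$. By (2), $AUUC(v)=(2\bar y/\lambda)\int\rho\,d\sigma\ge\int\rho\,d\sigma$. The likelihood ratio of a transformed record is $1+(2Z-1)\zeta(v\cdot X)$. Proposition 2 proves (11).

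*Proof of Theorem 3(a).* If $\bar y\ge\varepsilon$, then $L\le2\ell$. Apply Theorem 1 with the largest $m$ such that $a_m\ge\varepsilon$. This $m$ is at least $c\ell$ when $\varepsilon_0$ is small.

If $\bar y<\varepsilon$, then $B^2\ge L/6$. Take $k=\lfloor B\sqrt\ell/6\rfloor$, which is at least $2$ when $\varepsilon_0$ is small. Let $F_k(\omega)=\sum_{|j|<k}(1-|j|/k)e^{ij\omega}$ be the Fejér kernel, which is nonnegative with mean one. Let $\sigma$ be the image, under $\omega\mapsto B\sin\omega$, of the measure on $[0,2\pi]$ given by
$$\sin(2k\omega)F_k(\omega)\frac{d\omega}{2\pi}=\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)\sin((2k+j)\omega)\frac{d\omega}{2\pi}.$$
Its total variation is at most one. All its frequencies exceed $k$, so it annihilates polynomials of degree at most $k$. Use (9) and (10), keeping only the odd $j$ with $|j|\le k/2$, of which there are at least $k/3$. This gives
$$\int\rho\,d\sigma=\frac12\sum_{|j|<k,\ j\text{ odd}}\Big(1-\frac{|j|}k\Big)b_{2k+j}\ge ce^{-18k^2/B^2}\ge c\sqrt\varepsilon\ge\varepsilon.$$
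Since $(k+1)/2\ge c\sqrt{\ell L}$, (11) concludes the proof. ∎

*Proof of Theorem 3(c).* Fix an integer $k\ge2\kappa$ and distinct nodes $t_0,\dots,t_k\in[-1,1]$, with Lagrange basis polynomials $\Lambda_i$. The measure
$$\tfrac12(\delta_{\sqrt B}-\delta_{-\sqrt B})-\tfrac12\sum_i\big(\Lambda_i(B^{-1/2})-\Lambda_i(-B^{-1/2})\big)\delta_{Bt_i}$$
annihilates polynomials of degree at most $k$. As $\bar y\to0$ we have $B\to\infty$, and the coefficients in the sum tend to zero. So both its total variation and its integral of $\rho$ tend to one. Normalize it and apply (11). ∎

### 5.3 TIGHTNESS OF THE BOUND

*Proof of Theorem 3(b).* Now take $B=16\sqrt L$, $l=\lceil B\sqrt{2\ell}\rceil$ and $k=2l-1$. Then $k\le4B\sqrt\ell\le B^2/4$. For odd $j$, $\sin j\omega$ is a polynomial of degree $j$ in $\sin\omega$. Truncating (9) after frequency $k$ therefore defines a polynomial $P$ of degree $k$. By (10),
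$$\sup_{|t|\le B}|\rho(t)-P(t)|\le\frac{2B}{2l+1}e^{-l^2/B^2}\le\varepsilon^2.$$
For $|t|>B$, Chebyshev's growth bound for polynomials gives $|P(t)|\le2(2|t|/B)^k\le2e^{t^2/4}$. Hence
$$\mathbb E\big[|\rho-P|(N)\,\mathbb 1_{|N|>B}\big]\le5e^{-B^2/4}\le\varepsilon^2\bar y.$$
We have $|\tau|\le1$, $\mathbb E|\tau|\le2\bar y$ and $\lambda\ge\bar y$. So, for every unit $w$,
$$\big|AUUC(w)-\lambda^{-1}\mathbb E[\tau(X)P(w\cdot X)]\big|\le3\varepsilon^2.$$

Run the algorithm of Sections 4.2 and 4.3 with this $k$ and $U=(2Z-1,0)$. It uses only transformed records. Apply (8) to $Q(a,t)=P(a+bt)$, whose coefficients have norms bounded in terms of $P$ alone. By (7), the regret is at most $6\varepsilon^2+O_{\varepsilon,\bar y}(\eta)$. This is at most $\varepsilon$ for small $\varepsilon_0$ and $\eta$. The sample exponent is $(k+1)/2\le C\sqrt{\ell L}$. ∎

Table 1: **Sample exponent for small regret $\varepsilon$**, with Gaussian covariates and common base rate $\bar y\le1/2$. Lower bounds are in the sense of Definition 1.

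| Access and computation | Exponent of $d$ |
|---|---|
| Either record type, unlimited computation | at most $1$ |
| Full records, efficient | $\log_3\frac1\varepsilon-\frac12\log_3\log\frac1\varepsilon+O(1)$ |
| Transformed records, efficient | $\Theta\Big(\sqrt{\log\frac1\varepsilon\,\log\frac1{\varepsilon\bar y}}\Big)$ |

## 6 CONCLUSION AND FUTURE WORKS

Within the SQ model, no choice of surrogate turns the $\sqrt{d/n}$ generalization rate for linear $AUUC$ maximization into an efficient regret guarantee, even for Gaussian covariates. In that setting, the SQ and low-degree barriers at $n=d^\kappa$ have order $3^{-\kappa}/\sqrt\kappa$, and a spectral algorithm attains this order at all fixed base rates. For rare outcomes, querying only the target metric raises the exponent without bound. Modeling the outcomes in each arm can therefore reveal directions that direct maximization cannot afford to find.

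Three limitations remain. The lower bounds are not derived from a standard hardness assumption for all algorithms. The upper bounds rely on the Gaussian law of the covariates. Finally, the factors $K$ are very large, so the algorithms establish the exponents and are not meant for practical use.

## REFERENCES

A. Aggarwal and J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. *CCC*, 2022.

Anonymous. Optimization of treatment assignment with generalization guarantees. Manuscript under review. For the same approach, see also A. Betlei, E. Diemert, and M.-R. Amini, arXiv:2012.09897, 2020.

M. Brennan, G. Bresler, S. Hopkins, J. Li, and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.

A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

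I. Diakonikolas and D. Kane. Statistical query lower bounds for smoothed agnostic learning. arXiv:2602.21191, 2026.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021a.

I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021b.

I. Diakonikolas, G. Iakovidis, D. Kane, and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. Preprint, 2025a.

I. Diakonikolas, G. Iakovidis, D. Kane, and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475, 2025b.

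V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64(2), 2017.

B. Hansotia and B. Rukstales. Incremental value modeling. *Journal of Interactive Marketing*, 16(3), 2002.

M. Jaskowski and S. Jaroszewicz. Uplift modeling for clinical trial data. *ICML Workshop on Clinical Data Analysis*, 2012.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6), 1998.

F. Kuusisto, V. Santos Costa, H. Nassif, E. Burnside, D. Page, and J. Shavlik. Support vector machines for differential prediction. *ECML PKDD*, 2014.

G. H. Low and I. L. Chuang. Hamiltonian simulation by uniform spectral amplification. arXiv:1707.05391, 2017.

Y. Ma, Y. Wu, and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

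Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

Y. Wu and S. Verdú. The impact of constellation cardinality on Gaussian channel capacity. *Allerton Conference*, 2010.

I. Yamane, F. Yger, J. Atif, and M. Sugiyama. Uplift modeling from separate labels. *NeurIPS*, 2018.

B. Zhou and S. Skiena. Does it pay to optimize AUC? arXiv:2306.01528, 2023.
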